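\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper]{geometry}
\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{A Sharp Threshold in the Donsker Theorem for L\'evy Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process of finite variation with $2+\eps$ moments is observed at $n$ equidistant times. Suppose that the characteristic function of its increments decays no faster than $|u|^{-\alpha}$, and that their law, freed of the drift and weighted by $|x|$, has a $\kappa$-H\"older distribution function, $0<\kappa\le1$. For $2\alpha<\kappa$ we construct an estimator of the distribution function $N$ of the L\'evy measure which satisfies a Donsker theorem away from zero. The L\'evy measure may be singular, and the pseudo-locality condition of Nickl and Rei\ss, which forces $\kappa=1$, is not needed. The threshold is sharp. For $2\alpha>\kappa$ the pointwise minimax rate, over processes with positive jumps for which $N$ is of class $C^s$ away from zero, $s\ge1$, is exactly $n^{-s/(2s+2\alpha-\kappa)}$. For $2\alpha=\kappa$ the parametric rate is missed by at least a factor $\sqrt{\log n}$ at suitable points. In particular, irregular small jumps can rule out uniform $\sqrt n$-consistency for every $\alpha>0$, however smooth $N$ is away from zero.

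\medskip
\noindent\textit{MSC 2020 subject classification}: Primary: 62G05; Secondary: 60F17, 60G51, 62C20.

\noindent\textit{Key words and phrases: uniform central limit theorem, nonlinear inverse problem, minimax lower bound, Frostman measure, jump measure.}
\end{abstract}

\section{Introduction}

Donsker's theorem for the empirical distribution function asks nothing of the underlying law. Its analogue for L\'evy measures, due to Nickl and Rei\ss\ (2012), is more demanding. Let a L\'evy process with jump measure $\nu$ be observed at times $0,\Delta,\dots,n\Delta$, with $\Delta$ fixed, and let $\phi$ be the characteristic function of an increment. The target is $N(t)=\nu([t,\infty))$ for $t>0$ and $N(t)=\nu((-\infty,t])$ for $t<0$. Nickl and Rei\ss\ prove a central limit theorem at rate $1/\sqrt n$, uniformly away from zero, under a moment condition and two further hypotheses. The first says that $1/\phi$ grows with an order $\alpha<1/2$, and they point out that it is sharp for Gamma processes. The second says that $x\nu$ has a bounded density whose Fourier transform is $O(|u|^{-1})$. It makes deconvolution pseudo-local, and it is motivated by an example: for the sum of a Gamma and a Poisson process the asymptotic variance is infinite at the integers.

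This article determines what happens between their theorem and their example. The two hypotheses turn out to be one end of a trade-off. Let $\kappa$ be a H\"older exponent for the distribution function of $|x|P(dx)$, where $P$ is the law of the driftless increments. The theorem of Nickl and Rei\ss\ lies at $\kappa=1$ and their example at $\kappa=\alpha$. We prove a Donsker theorem whenever
\[ \alpha<\kappa/2, \]
we show that uniform $\sqrt n$-consistency is impossible when this inequality fails, and we find the exact pointwise minimax rate for $\alpha>\kappa/2$, for positive jumps and $N\in C^s$, $s\ge1$. The lower bounds hold although the L\'evy measures involved are smooth around the point of estimation. The damage is done by sums of smaller jumps.

\medskip

The exponent $1/2$ is familiar from the deconvolution of distribution functions, see Dattner, Goldenshluger and Juditsky (2011) and S\"ohl and Trabs (2012). In the L\'evy model, rates for smooth functionals go back to Neumann and Rei\ss\ (2009). Trabs (2015a) proved that the estimator of Nickl and Rei\ss\ is efficient, and Trabs (2014) studied when $1/\phi$ is a Fourier multiplier. Donsker theorems have since been obtained for compound Poisson processes by Coca (2018), who allows atoms on a lattice, and at high frequency by Nickl, Rei\ss, S\"ohl and Trabs (2016). Neither covers the ill-posed low-frequency problem.

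Closest to our rates are Kappus (2014, Theorem 3.5) and Trabs (2015b, Proposition 3). For $\alpha>1/2$ both obtain the rate $n^{-s/(2s+2\alpha-1)}$. Kappus, who treats bounded intervals, assumes $(\log\phi)''\in L^1$ and $(\log\phi)'\in L^2$, and refers to Kappus (2012) for lower bounds. Trabs assumes that $x\nu$ is bounded, and of bounded variation near zero. Without her integrability conditions Kappus has the upper bound $n^{-s/(2s+2\alpha)}$. Thus the rate for $\kappa=1$ below is essentially known, and our rates fill the range between these two. To our knowledge the dependence on $\kappa$, the threshold $\kappa/2$, and a Donsker theorem for singular L\'evy measures in the ill-posed case are new.

\medskip

The threshold has a simple explanation. At resolution $h$ the influence function behaves, in the worst case, like a spike of height $h^{-\alpha}$ and width $h$, so its variance can be as large as $h^{\kappa-2\alpha}$. Three difficulties arise in making this precise. First, the singularities of $P$ and of the deconvolution kernel may be anywhere and cannot be kept apart. We use instead the identity $xP=(x\nu)*P$, which yields a bound valid for all multipliers of a given size. Second, near the threshold $N$ is barely H\"older of order $\alpha$. The bandwidth must then be so small that $\phi$ hardly exceeds the noise level, and the usual bound on the quadratic remainder is too weak. We therefore add finitely many Newton-type corrections on fresh data, in the spirit of Le Cam's one-step estimator. Third, the lower bound needs infinitely divisible laws that are as ill-posed as a Gamma law but far more concentrated. We build them on a sequence of nested lattices, which avoids any logarithmic loss.

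Section \ref{SecMain} gives the assumptions, the estimator and the results. Section \ref{SecDisc} discusses them and treats examples. The upper bounds are proved in Section \ref{SecUpper} and the lower bounds in Section \ref{SecLower}.

\section{The Setting and Main Results}\label{SecMain}

We take $\Delta=1$; in general one replaces $(\gamma,\nu)$ by $(\Delta\gamma,\Delta\nu)$. The increments $X_1,\dots,X_n$ are i.i.d.\ with law $P$ and characteristic function
\[ \phi(u)=\exp\Big(i\gamma u+\int(e^{iux}-1)\,\nu(dx)\Big). \]
With $\F f(u)=\int e^{iux}f(x)\,dx$ we have
\[ \xi(u):=\frac{\phi'(u)}{i\phi(u)}=\gamma+\F[x\nu](u),\qquad N(t)=\int g_t(x)\,x\nu(dx), \]
where $g_t(x)=x^{-1}\mathbf 1_{[t,\infty)}(x)$ for $t>0$ and $g_t(x)=x^{-1}\mathbf 1_{(-\infty,t]}(x)$ for $t<0$. A finite measure is called \emph{$\kappa$-Frostman} with constant $C$ if it gives mass at most $C|I|^\kappa$ to every interval $I$. We write $A\lesssim B$ for $A\le CB$ with a constant depending only on the fixed parameters, and $A\asymp B$ if also $B\lesssim A$.

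\begin{assumption}\label{Ass}
For some $\alpha,\eps,R>0$ and $\kappa\in(0,1]$:
\begin{enumerate}
\item $|\gamma|+\int\max(|x|,|x|^{2+\eps})\,\nu(dx)\le R$;
\item $|\phi(u)|\ge R^{-1}(1+|u|)^{-\alpha}$ for all $u\in\R$;
\item the measure $|x-\gamma|P(dx)$ is $\kappa$-Frostman with constant $R$.
\end{enumerate}
\end{assumption}

Let $\omega$ be an even $C^\infty$-function, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $K=\F^{-1}\omega$ and $K_h=h^{-1}K(\cdot/h)$. Fix an integer $J\ge1$ and split the sample into blocks $0,\dots,J$ of sizes $n_0=\dots=n_{J-1}=\lfloor n/\log n\rfloor$ and $n_J=n-Jn_0$. With $\phi_j$ the empirical characteristic function of block $j$, define
\begin{equation}\label{EqIter}
\xi_0=\frac{\phi_0'}{i\phi_0},\qquad \xi_j=\xi_{j-1}+\frac{-i\phi_j'-\xi_{j-1}\phi_j}{\phi_0},\quad j=1,\dots,J,
\end{equation}
and
\[ \hat N_n(t)=\frac1{2\pi}\int\F g_t(-u)\,\xi_J(u)\,\omega(hu)\,du . \]
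We set $\hat N_n=0$ if $\phi_0$ has a zero in $[-1/h,1/h]$. Using $\xi_0$ in place of $\xi_J$ would give the estimator of Nickl and Rei\ss, computed from block $0$.

Fix $\zeta>0$, let $T=\{t:|t|\ge\zeta\}$ and let $\|\cdot\|_T$ be the norm of $\ell^\infty(T)$. A bound $Z_n=O_P(r_n)$ holds \emph{uniformly} over a class if $\lim_{C\to\infty}\limsup_n\sup\Pr(|Z_n|>Cr_n)=0$, the supremum being taken over the class.

\begin{theorem}\label{ThmDonsker}
Grant Assumption \ref{Ass} with $2\alpha<\kappa$. Let $h=n^{-1/\kappa}$ and let $J$ be large enough, depending on $\alpha,\kappa$ only. Then
\[ \sqrt n(\hat N_n-N)\to^{\mathcal L}\mathbb G\quad\text{in }\ell^\infty(T). \]
The limit is a centred Gaussian process whose paths are continuous and vanish at infinity. Its covariance is $\int H_tH_{t'}\,dP$, where $H_t$ is the $L^2(P)$-limit, as $l\to\infty$, of
\[ H_{t,l}(x)=\frac1{2\pi}\int\F g_t(-u)\,\frac{x-\xi(u)}{\phi(u)}\,e^{iux}\,\omega(2^{-l}u)\,du . \]
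Moreover, $\|\hat N_n-N\|_T=O_P(n^{-1/2})$ uniformly over all processes that satisfy Assumption \ref{Ass} with the same constants.
\end{theorem}

For $s\ge1$ let $C^s$ be the H\"older space of functions with bounded derivatives up to order $\lceil s\rceil-1$, the last being H\"older of order $s-\lceil s\rceil+1$. Let $\mathcal L(\alpha,\kappa,s)$ be the class of pairs $(\gamma,\nu)$ that satisfy Assumption \ref{Ass}, with $\nu$ carried by $(0,\infty)$ and $\|N\|_{C^s([\zeta,\infty))}\le R$. Infima below extend over all estimators $\tilde N$ based on $X_1,\dots,X_n$.

\begin{theorem}\label{ThmRate}
Let $0<\kappa\le1$, $2\alpha>\kappa$, $s\ge1$, $t>\zeta$, and put $r_n=n^{-s/(2s+2\alpha-\kappa)}$.
\begin{enumerate}
\item For $h=n^{-1/(2s+2\alpha-\kappa)}$ and $J$ large enough, $\hat N_n(t)-N(t)=O_P(r_n)$ uniformly over $\mathcal L(\alpha,\kappa,s)$.
\item If $R$ is large enough, there is $c>0$ such that
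\[ \liminf_{n\to\infty}\ \inf_{\tilde N}\ \sup_{\mathcal L(\alpha,\kappa,s)}\Pr\big(|\tilde N-N(t)|>cr_n\big)\ge\tfrac14 . \]
For fixed $0<d<\kappa<1$ this remains true on the subclass of compound Poisson processes with a L\'evy density for which $x\nu$ is $d$-Frostman with constant $R$.
\end{enumerate}
\end{theorem}

On the boundary the parametric rate fails locally at one fixed process.

\begin{theorem}\label{ThmCrit}
Let $0<\alpha\le1/2$, $s\ge1$, $\zeta<t<2\zeta$, and let $R$ be large enough. There are $c>0$, a L\'evy measure $\nu_0$ belonging to the sum of a Gamma and a compound Poisson process, and functions $b_n\to0$ in $L^1\cap L^\infty$, such that $(0,\nu_0)$ and $(0,\nu_0+b_n)$ lie in $\mathcal L(\alpha,2\alpha,s)$ for large $n$ and
\[ \liminf_{n\to\infty}\ \inf_{\tilde N}\ \max_{\nu\in\{\nu_0,\,\nu_0+b_n\}}\Pr\Big(|\tilde N-N(t)|>c\sqrt{\log n/n}\Big)\ge\tfrac14 . \]
\end{theorem}

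\section{Discussion}\label{SecDisc}

\subsection{The regularity conditions}

Parts (b) and (c) of Assumption \ref{Ass} are stated in terms of the law of the observations. By the first lemma in Section 4 of Nickl and Rei\ss\ (2012), their hypotheses imply Assumption \ref{Ass} with $\kappa=1$ and some $\alpha<1/2$. Their linearised error at bandwidth $2^{-l}$ is the empirical mean of $H_{t,l}$, so in that case $\mathbb G$ is their limit process. Theorem \ref{ThmDonsker} therefore extends their result, with a modified estimator. Even for $\kappa=1$ it shows that no decay condition on $\F[x\nu]$ is required.

Condition (c) cannot be dropped. For any $\alpha>0$, Theorem \ref{ThmRate} with a small $\kappa$ gives a rate slower than $1/\sqrt n$ by a power of $n$. This happens for every $s\ge1$ and every $\zeta>0$, that is, even if $\nu$ is known to be smooth outside an arbitrarily small neighbourhood of zero. As $\kappa\downarrow0$ the exponent tends to the one in the general upper bound of Kappus (2014).

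\subsection{Examples}

Assume $\gamma=0$. The identity $\phi'=i\xi\phi$ says that
\begin{equation}\label{EqSize}
xP=k*P,\qquad k:=x\nu .
\end{equation}
Hence $|x|P\le\rho:=|k|*P$, with equality if all jumps are positive.

\begin{description}
\item[Frostman L\'evy measures.] If $|x|\nu$ is $d$-Frostman, so is $\rho$, and (c) holds with $\kappa=d$. For instance, a density $x\nu\in L^p$, $1<p\le\infty$, gives $\kappa=1-1/p$.

\item[Gamma plus compound Poisson processes.] A Gamma process of shape $\alpha$ has L\'evy density $\alpha e^{-x}/x$ on $(0,\infty)$ and increment density $f_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$. Add independent jumps with a finite L\'evy measure $\sigma$ such that $|x|\sigma$ is $d$-Frostman. Then (b) holds, and if $\alpha+d<1$, then (c) holds with $\kappa=\alpha+d$. Indeed, $\rho$ is the sum of a measure with bounded density and a mixture of translates of $(|x|\sigma)*f_\alpha$. Up to a bounded function, $f_\alpha\lesssim\sum_{i\ge0}2^{i(1-\alpha)}\mathbf 1_{[0,2^{-i}]}$. So for $|I|=r\le1$,
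\[ \rho(I)\lesssim r+\sum_{i\ge0}2^{i(1-\alpha)}\min(r2^{-id},2^{-i}r^d)\lesssim r^{\alpha+d}. \]
The Gamma plus Poisson example of Nickl and Rei\ss\ is the case $d=0$. If its unit jumps are replaced by jumps with the ternary Cantor law on $[1,2]$, the Donsker theorem holds for all $\alpha<1/2$, although $x\nu$ has no density.
\end{description}

The two families have different thresholds.

\begin{corollary}
Let $0<d\le1$ and $t>0$, and consider processes satisfying Assumption \ref{Ass}(a). All bounds and Frostman constants are understood to be fixed and sufficiently large.
\begin{enumerate}
\item Suppose that Assumption \ref{Ass}(b) holds and $|x|\nu$ is $d$-Frostman. The Donsker theorem holds if $\alpha<d/2$. If $d<\min(2\alpha,1)$, no estimator of $N(t)$ is uniformly $\sqrt n$-consistent over this class.
\item Consider a Gamma process of shape $\alpha$ plus compound Poisson jumps of bounded intensity with $|x|\sigma$ $d$-Frostman. The Donsker theorem holds if $\alpha<\min(d,1/2)$. Otherwise no estimator of $N(t)$ is uniformly $\sqrt n$-consistent over this class.
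\end{enumerate}
\end{corollary}

\begin{proof}
The positive statements follow from Theorem \ref{ThmDonsker}. In (b) one first decreases $d$, if necessary, so that $\alpha<d<1-\alpha$. The negative statement in (a) is Theorem \ref{ThmRate}(b) with $d<\kappa<\min(2\alpha,1)$. That in (b) follows from the hypotheses constructed in Section \ref{SecGamma}, for which $x\sigma$ is $\alpha$-Frostman if $\alpha<1/2$ and has a bounded density if $\alpha\ge1/2$.
\end{proof}

\subsection{Extensions and perspectives}

We leave several questions open. For $2\alpha=\kappa$ the proof of Theorem \ref{ThmRate}(a) gives the upper bound $n^{-1/2}\log n$, so a factor $\sqrt{\log n}$ separates it from Theorem \ref{ThmCrit}. For $\kappa=1$, Trabs (2015b) attains $\sqrt{\log n/n}$ on a smaller class. In part (a) of the corollary the case $d=2\alpha<1$ is undecided. Finally, we have not determined the rates for $s<1$ or for uniform loss in the regime $2\alpha>\kappa$, and our tuning parameters depend on the class.

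\section{Proof of Theorems \ref{ThmDonsker} and \ref{ThmRate}(a)}\label{SecUpper}

Shifting all observations by $\gamma$ adds $\gamma$ to each $\xi_j$ in \eqref{EqIter}, and hence adds $\gamma\int g_tK_h$ to $\hat N_n(t)$. Since $K$ is a Schwartz function, this is $O(h^p)$ for every $p$, uniformly in $t\in T$. The functions $H_{t,l}$ are merely translated. We thus assume $\gamma=0$, so that $\xi=\F k$ and \eqref{EqSize} holds. Note also that $\E|X_1|^{2+\eps}\lesssim1$, by Assumption \ref{Ass}(a) and Rosenthal's inequality for Poisson integrals.

The following lemma transfers regularity from $P$ to the L\'evy measure.

\begin{lemma}\label{LemReg}
Under Assumption \ref{Ass}, for $I=[y-r,y+r]$ with $0<r\le1$ and $\ell=\log(e/r)$,
\[ \rho(I)\lesssim r^\kappa\ell,\qquad |k|(I)\lesssim r^{\kappa-\alpha}\ell^{1+\alpha}. \]
\end{lemma}

\begin{proof}
Let $Z$ be standard Cauchy and $\delta\le1$. By Assumption \ref{Ass}(b),
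\begin{equation}\label{EqCauchy}
\int(1-e^{-|x|/\delta})\,\nu(dx)=-\E\log|\phi(Z/\delta)|\le\alpha\log(1/\delta)+O(1).
\end{equation}
In particular $\int\min(1,|x|/r)\,\nu(dx)\lesssim\ell$. Let $V$ be the sum of the moduli of the jumps during $[0,1]$. Then \eqref{EqCauchy} says $\E e^{-V/\delta}\gtrsim\delta^\alpha$. Taking $\delta=r/(A\ell)$ with a large constant $A$, we get
\begin{equation}\label{EqSmall}
P([-r,r])\ge\Pr(V\le r)\ge\E e^{-V/\delta}-e^{-r/\delta}\gtrsim(r/\ell)^\alpha .
\end{equation}

We split $\rho(I)=\int|x|P(I-x)\,\nu(dx)$ into three parts. The region $|x|\le4r$ contributes $O(r\ell)$. If $|x|>4r$ and $|y-x|\ge|x|/2$, then $I-x$ has distance at least $|x|/4$ from zero, so $|x|P(I-x)\lesssim r^\kappa$. This region contributes $O(r^\kappa\ell)$.

There remains $B=\{x:|x|>4r,\ |y-x|<|x|/2\}$. If $B\ne\varnothing$, then $|y|>2r$, so that $|y|P(I)\lesssim r^\kappa$, and $|x|<2|y|$ on $B$. Let $n_B$ be the number of jumps with size in $B$ and $V_B$ the sum of their moduli. Two applications of the Mecke formula (Last and Penrose 2018, Theorem 4.1) give, for any $m>0$,
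\[ \int_B|x|P(I-x)\,\nu(dx)=\E[V_B;\,X_1\in I]\le2|y|\,mP(I)+|k|(B)\Pr(n_B+1>m). \]
The last probability is at most $\exp(2\nu(B)+1-m)$, and $\nu(B)\lesssim\ell$. With $m$ a large multiple of $\ell$ the right-hand side is $O(r^\kappa\ell)$. This proves the first bound. The second follows from \eqref{EqSmall} and $|k|(I)P([-r,r])\le\rho([y-2r,y+2r])$.
\end{proof}

\subsection{Approximation error}

Put $N_h(t)=\int g_t\,(k*K_h)\,dx$ and $G_t(y)=\int g_t(x+y)\,k(dx)$. Then $G_t$ is bounded, uniformly in $t\in T$, and
\[ N_h(t)-N(t)=\int K_h(y)\big(G_t(y)-G_t(0)\big)\,dy . \]
For $|y|\le\zeta/2$ we have $|g_t(x+y)-g_t(x)|\lesssim|y|+\mathbf 1\{|x-t|\le|y|\}$. If $\alpha<\kappa$, Lemma \ref{LemReg} therefore gives
\begin{equation}\label{EqBias1}
\|N_h-N\|_T\lesssim h^{s'}\quad\text{for every }0<s'<\kappa-\alpha .
\end{equation}
On $\mathcal L(\alpha,\kappa,s)$, for $t>\zeta$ and $|y|\le t-\zeta$, integration by parts shows
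\[ G_t(y)=(1-y/t)N(t-y)+y\int_t^\infty v^{-2}N(v-y)\,dv . \]
So $G_t$ is bounded in $C^s$ near zero. As $\int y^iK(y)\,dy=0$ for all $i\ge1$, we obtain
\begin{equation}\label{EqBias2}
|N_h(t)-N(t)|\lesssim h^s .
\end{equation}

\subsection{Main stochastic term}

For a sample of size $n$ and a compactly supported $m\in C^1(\R)$ define
\[ z(u)=\frac1n\sum_{i=1}^n(X_i-\xi(u))e^{iuX_i},\qquad S[m](t)=\frac{\sqrt n}{2\pi}\int\F g_t(-u)\,m(u)z(u)\,du . \]
Both are centred. The next bound takes the place of pseudo-locality. It does not ask $m'$ to decay faster than $m$.

\begin{proposition}\label{PropLin}
Grant Assumption \ref{Ass}(a) and let $\rho$ be $\kappa$-Frostman with constant $O(1)$. Let $m$ be supported in $\{U/4\le|u|\le U\}$ for some $U\ge1$, or in $[-1,1]$, in which case we put $U=1$. Suppose $|m|+|m'|\le U^\alpha$, and set $\varsigma=U^{\alpha-\kappa/2}$. Then:
\begin{enumerate}
\item $\E|S[m](t)|^2\lesssim\varsigma^2$ for all $t\in T$;
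\item if $n\ge U^\kappa$, then $\E\|S[m]\|_T\le C_pU^{1/p}\varsigma$ for every $p\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F=\F^{-1}[m/(1+iu)]$ and $Y=\F^{-1}[mz/(1+iu)]$. Then $\F^{-1}[mz]=Y-Y'$, so
\begin{equation}\label{EqSY}
S[m](t)=\sqrt n\int g_t(Y-Y')\,dx,\qquad|S[m](t)|\lesssim\sqrt n\big(|Y(t)/t|+\|Y\|_{L^2}\big),
\end{equation}
the inequality following by integration by parts. Moreover, $Y(t)$ is the mean of the centred variables $y_t(X_i)$, where
\[ y_t(x)=xF(t-x)-\int F(t-x-v)\,k(dv). \]
The hypothesis on $m$ gives
\[ \|(1+|x|)F\|_{L^\infty}\lesssim U^\alpha,\qquad\|(1+|x|)F\|_{L^2}^2\lesssim U^{2\alpha-1}. \]

Any $f\in L^2$ with spectrum in $[-U,U]$ satisfies the Plancherel--P\'olya type bound
\begin{equation}\label{EqPP}
\int|f|^2\,d\rho\lesssim U^{1-\kappa}\|f\|_{L^2}^2 .
\end{equation}
To see this, partition $\R$ into intervals $I$ of length $1/U$, and use $\rho(I)\lesssim U^{-\kappa}$, $\sup_I|f|^2\le U\int_I|f|^2+2\int_I|ff'|$ and $\|f'\|_{L^2}\le U\|f\|_{L^2}$.

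For $t\in T$ we have $|x|\lesssim|t|(1+|t-x|)$. Hence $|y_t(x)|\lesssim|t|U^\alpha$. By the Cauchy--Schwarz inequality and $|x|P\le\rho$,
\begin{align*}
\E|y_t(X_1)|^2&\le2\int x^2|F(t-x)|^2P(dx)+2|k|(\R)\int|F(t-x)|^2\rho(dx)\\
&\lesssim|t|\int(1+|t-x|)^2|F(t-x)|^2\rho(dx)\lesssim|t|\,\varsigma^2 .
\end{align*}
In the last step \eqref{EqPP} was applied to reflected translates of $F$ and $xF$. Integrating the first line over $t\in\R$ gives
\begin{equation}\label{EqL2}
n\E\|Y\|_{L^2}^2=\int\E|y_t(X_1)|^2\,dt\lesssim\|F\|_{L^2}^2\lesssim\varsigma^2 .
\end{equation}
Together with \eqref{EqSY} this proves (a).

For (b) put $W(t)=\sqrt n\,Y(t)/t$. Since $U^\alpha/\sqrt n\le\varsigma$, Rosenthal's inequality yields
\[ \E|W(t)|^p\lesssim\big(\E|y_t(X_1)/t|^2\big)^{p/2}+n^{1-p/2}\E|y_t(X_1)/t|^p\lesssim\varsigma^{p-2}\,\E|y_t(X_1)|^2 . \]
So $\E\int_T|W|^p\lesssim\varsigma^p$ by \eqref{EqL2}. Passing from $Y$ to $Y'$ replaces $m$ by $-ium$, whence $\E\int_T|W'|^p\lesssim U^p\varsigma^p$. As $W$ vanishes at infinity, $\|W\|_T^p\le p\int_T|W|^{p-1}|W'|$. H\"older's inequality gives $\E\|W\|_T^p\lesssim U\varsigma^p$, and (b) follows from \eqref{EqSY} and \eqref{EqL2}.
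\end{proof}

Let $\omega_0=\omega$ and $\omega_l=\omega(2^{-l}\cdot)-\omega(2^{1-l}\cdot)$ for $l\ge1$. Suppose that
\begin{equation}\label{EqMult}
\operatorname{supp}m\subseteq[-1/h,1/h],\qquad|m(u)|+|m'(u)|\le A(1+|u|)^\alpha .
\end{equation}
Then $m=\sum_lm\omega_l$, where only terms with $2^l\le4/h$ occur, and Proposition \ref{PropLin} applies to each term with $U=2^l$. If $2\alpha>\kappa$, we obtain
\begin{equation}\label{EqPoint}
\big(\E|S[m](t)|^2\big)^{1/2}\lesssim Ah^{\kappa/2-\alpha}.
\end{equation}
If $2\alpha<\kappa$ and $n\ge(4/h)^\kappa$, a large $p$ gives some $\delta>0$ with
\begin{equation}\label{EqUnif}
\E\|S[m\omega_l]\|_T\lesssim A2^{-\delta l},\qquad\E\|S[m]\|_T\lesssim A .
\end{equation}
Because $(1/\phi)'=-i\xi/\phi$, the multiplier $\omega(h\cdot)/\phi$ satisfies \eqref{EqMult} with $A\lesssim1$.

\subsection{Remainder term}

Write $z_j$ and $S_j$ for $z$ and $S$ computed from block $j$.

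\begin{lemma}\label{LemRem}
Grant Assumption \ref{Ass}(a,b), and let $h=n^{-a}$ with $0<a<1/(2\alpha)$. There is $\eta>0$ such that, for $J$ large enough in terms of $a$ and $\alpha$ and with probability tending to one uniformly,
\[ \hat N_n-N_h=n_J^{-1/2}S_J[\omega(h\cdot)/\phi]+\sum_{j=1}^Jn_j^{-1/2}S_j[m_j]+O(1/n)\quad\text{in }\ell^\infty(T). \]
Here $m_j$ is a random multiplier, independent of block $j$, which satisfies \eqref{EqMult} with $A\lesssim n^{-\eta}$.
\end{lemma}

\begin{proof}
Let $\Omega_j$ be the event that $|\phi_j-\phi|+|\phi_j'-\phi'|\le n^{-1/2}\log^3n$ on $[-1/h,1/h]$. Then $\Pr(\Omega_j)\to1$. This is known from Neumann and Rei\ss\ (2009), and the following argument shows that it is uniform. Deleting the summands with $|X_i|>\sqrt{n_j}$ changes nothing with probability $1-O(n_j^{-\eps/2})$, and it changes the expectations by $O(n_j^{-1/2})$. The truncated summands have variance $O(1)$ and modulus at most $\sqrt{n_j}$. By Bernstein's inequality a deviation of $n_j^{-1/2}\log^2n$ at a fixed $u$ has probability $O(e^{-c\log^2n})$. The summands are $n$-Lipschitz in $u$, so a union bound over a grid of mesh $n^{-2}$ suffices.

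Choose $\eta=(1/2-a\alpha)/2$ and put $q_j=(\phi_0-\phi_j)/\phi_0$. Recall that $|\phi'|\le R|\phi|$. On $\Omega_0\cap\Omega_j$, for $|u|\le1/h$ and large $n$, we have $|\phi_0|\ge|\phi|/2$, $|\phi_0'|\lesssim|\phi|$, and
\[ |q_j|+|q_j'|\lesssim n^{-\eta},\qquad\Big|\frac1{\phi_0}-\frac1\phi\Big|+\Big|\Big(\frac1{\phi_0}-\frac1\phi\Big)'\Big|\lesssim\frac{n^{-\eta}}{|\phi|},\qquad\Big|\frac{z_0}{\phi_0}\Big|\lesssim n^{-\eta}. \]
Since $z_j=-i\phi_j'-\xi\phi_j$, the recursion \eqref{EqIter} reads $\xi_0-\xi=z_0/\phi_0$ and $\xi_j-\xi=q_j(\xi_{j-1}-\xi)+z_j/\phi_0$. Hence
\[ \xi_J-\xi=\frac{z_J}\phi+z_J\Big(\frac1{\phi_0}-\frac1\phi\Big)+\sum_{j=1}^{J-1}\frac{z_j}{\phi_0}\prod_{i=j+1}^Jq_i+\frac{z_0}{\phi_0}\prod_{i=1}^Jq_i . \]
Let $m_J=\omega(h\cdot)(1/\phi_0-1/\phi)$ and $m_j=\omega(h\cdot)\phi_0^{-1}\prod_{i>j}q_i$ for $1\le j<J$, and redefine each $m_j$ to be zero outside $\bigcap_{i\ne j}\Omega_i$. These multipliers have the stated properties. By the Cauchy--Schwarz inequality the last term contributes $O(\|g_t\|_{L^2}h^{-1/2}n^{-\eta J})$, which is $O(1/n)$ for large $J$.
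\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{ThmDonsker}]
By \eqref{EqBias1} with $\kappa/2<s'<\kappa-\alpha$, the bias is $o(n^{-1/2})$. Fix $\kappa'\in(2\alpha,\kappa)$. By Lemma \ref{LemReg} the measure $\rho$ is $\kappa'$-Frostman, and $n_j\ge(4/h)^{\kappa'}$ for large $n$. So \eqref{EqUnif} is available in every block. Apply Lemma \ref{LemRem} with $a=1/\kappa$. Conditioning on the other blocks shows that the sum over $j$ is $O_P(n^{-1/2-\eta}\sqrt{\log n})$. Since $n_J/n\to1$,
\[ \sqrt n(\hat N_n-N)=S_J[\omega(h\cdot)/\phi]+o_P(1),\qquad\E\|S_J[\omega(h\cdot)/\phi]\|_T\lesssim1 . \]
All bounds are uniform, which proves the last assertion of the theorem.

Fix $l$ and take $m=\omega(2^{-l}\cdot)/\phi$. The function $Y$ in \eqref{EqSY} is then a mean of i.i.d.\ centred, square-integrable random elements of the Sobolev space $H^1(\R)$. The map sending $Y$ to $t\mapsto\int g_t(Y-Y')$ is bounded from $H^1(\R)$ into the separable space $C_0(T)$. By the central limit theorem in Hilbert space, $S_J[\omega(2^{-l}\cdot)/\phi]$ converges in law in $C_0(T)$, jointly for finitely many $l$. The limits can be realised as $\mathbb G_l(t)=\mathbb W(H_{t,l})$, with $\mathbb W$ an isonormal process on $L^2(P)$.

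By \eqref{EqUnif} and the portmanteau theorem, $\E\|\mathbb G_l-\mathbb G_{l-1}\|_T\lesssim2^{-\delta l}$. So $\mathbb G_l$ converges in mean to a Gaussian element $\mathbb G$ of $C_0(T)$. By Proposition \ref{PropLin}(a), $H_{t,l}$ converges in $L^2(P)$, which identifies the covariance. Finally, \eqref{EqUnif} gives
\[ \limsup_n\E\big\|S_J[\omega(h\cdot)/\phi]-S_J[\omega(2^{-l}\cdot)/\phi]\big\|_T\lesssim2^{-\delta l}. \]
Letting first $n$ and then $l$ tend to infinity (Billingsley 1999, Theorem 3.2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}(a)]
Here $\rho=xP$ is $\kappa$-Frostman. Lemma \ref{LemRem} applies with $a=1/(2s+2\alpha-\kappa)$, because $2s>\kappa$. With \eqref{EqBias2} and \eqref{EqPoint} the error is $O_P(h^s+n^{-1/2}h^{\kappa/2-\alpha})=O_P(r_n)$.
\end{proof}

\section{Proof of Theorems \ref{ThmRate}(b) and \ref{ThmCrit}}\label{SecLower}

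Rescaling space only affects $R$, so we take $t=1$ and $\zeta<1$. We compare two driftless processes with L\'evy measures
\[ \tau+\varrho\quad\text{and}\quad\tau+\varrho+b,\qquad\text{where }\varrho=\sigma+e^{-x}\mathbf 1_{(0,\infty)}(x)\,dx . \]
The measure $\tau$ creates the ill-posedness, and $\mu$ denotes the driftless infinitely divisible law with L\'evy measure $\tau$. The measure $\sigma$ is zero or a probability measure on $(0,\zeta)$. The function $b$ satisfies $\int b=0$ and $|b(x)|\le e^{-x}\mathbf 1_{(0,\infty)}(x)$. Let $P_0,P_1$ be the laws of the increments. Their characteristic functions have modulus at least $e^{-4}|\F\mu|$.

\begin{lemma}\label{LemChi}
Let $q\ge1$ and let $D\ge0$ be a function with $D(x)\,dx\le\mu*(\varrho+\dots+\varrho^{*q})$. Then
\[ \chi^2(P_1,P_0)\le C_q\int\frac{(\mu*b)^2}{D}\,dx . \]
\end{lemma}

\begin{proof}
Put $\lambda=\varrho(\R)\le2$. Expanding the convolution exponentials,
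\[ P_1-P_0=e^{-\lambda}\sum_{i\ge0}\frac{\mu*b*\varrho_i}{(i+1)!},\qquad0\le\varrho_i:=\sum_{l=0}^i(\varrho+b)^{*l}*\varrho^{*(i-l)}\le(i+1)2^i\varrho^{*i}. \]
So $P_1-P_0$ has a density of modulus at most $e^{-\lambda}\sum_i2^i|\mu*b|*\varrho^{*i}/i!$. On the other hand, $P_0\ge e^{-\lambda}\sum_iD*\varrho^{*i}/(q\,(i+q)!)$. We apply the Cauchy--Schwarz inequality to the sum over $i$, and then in the form $(f*\varrho^{*i})^2/(D*\varrho^{*i})\le(f^2/D)*\varrho^{*i}$. This gives the claim, with the constant $qe^{-\lambda}\sum_i(4\lambda)^i(i+q)!/(i!)^2<\infty$.
\end{proof}

In each construction $b$ will be proportional to a constant $c_0$, and we shall prove $\chi^2(P_1,P_0)\lesssim c_0^2/n$. For small $c_0$ the laws of the two samples are then within total variation distance $1/2$. By Le Cam's two-point argument (Tsybakov 2009, Theorem 2.2), every estimator of $N(1)$ has error at least $\frac12|\int_1^\infty b|$ with probability at least $1/4$ under one of the hypotheses.

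Fix an integer $p\ge\alpha+2$ and $\beta\in C^\infty$, supported in $[-1/2,1/2]$, with $\int_0^\infty\beta=1$ and $\int x^i\beta=0$ for $0\le i<p$. The $p$-th derivative of a suitable bump function will do. Put $\beta_h(x)=h^{-1}\beta((x-1)/h)$.

\subsection{The case $\kappa<\min(2\alpha,1)$}

Let $h=n^{-1/(2s+2\alpha-\kappa)}$, with $n$ large. Fix $\theta>0$ with $\kappa(1+\theta)<1-2\theta$ and put $w=h^{1+\theta}$.

\subsubsection{The small jumps}

Let $j_*$ be the largest integer with $2^{j_*^2}\le h^{-\theta}$, so that $j_*\asymp\sqrt{\log(1/h)}$. Put $a_j=2^{j^2}h$ for $0\le j\le j_*$ and $\ell_{j_*+1}=1$. For $1\le j\le j_*$ put
\[ p_j=(j+1)^{-4},\qquad\ell_j=a_j/p_j,\qquad\lambda_j=\alpha\log(\ell_{j+1}/\ell_j),\qquad\tau_j=\lambda_j\sum_{i\ge1}p_j(1-p_j)^i\delta_{ia_j}. \]
Then $\ell_{j+1}\ge8\ell_j$, $\lambda_j\lesssim j^2$ and $\sum_j\lambda_j=\alpha\log(1/\ell_1)$, where $\ell_1=32h$. Let $\Phi$ be an even $C^\infty$ probability density on $[-1,1]$ with $\F\Phi\ge0$, put $\Phi_w=w^{-1}\Phi(\cdot/w)$, and define
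\[ \tau=\sum_j\tau_j*\Phi_w . \]
This measure lives on $(h,\infty)$. Since $\sum_j\lambda_jp_j\lesssim1$, its total mass is
\begin{equation}\label{EqMass}
\Lambda=\alpha\log(1/h)+O(1).
\end{equation}
The geometric law $\sum_{i\ge0}p_j(1-p_j)^i\delta_{ia_j}$ is stochastically dominated by the exponential law with mean $\ell_j$, and $\ell_j\lesssim h^{1-\theta}\log^2(1/h)$. Hence, for small $h$,
\begin{equation}\label{EqExp}
\int(e^x-1)\,\tau(dx)\le h^{1-2\theta}.
\end{equation}
For the same reason the mass of $\tau$ beyond $\zeta/2$ is smaller than any power of $h$. So the tail function of $\tau$ tends to zero in $C^s([\zeta,\infty))$.

We claim that
\begin{equation}\label{EqDecay}
-\log|\F\mu(u)|=\int(1-\cos ux)\,\tau(dx)\le\alpha\log\min(1+|u|,1/h)+O(1).
\end{equation}
The characteristic function of a geometric law has positive real part, so $\operatorname{Re}\F\tau_j\ge-\lambda_jp_j$. As $0\le\F\Phi\le1$, the $j$-th summand of $\tau$ contributes at most $\lambda_j$. Its second moment is at most $\lambda_j(2\ell_j^2-2a_j^2/p_j+w^2)\le2\lambda_j\ell_j^2$. The left-hand side of \eqref{EqDecay} is therefore bounded by
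\[ \sum_j\lambda_j\min(1,\ell_j^2u^2). \]
This increases with $|u|$ and is at most $\alpha\log(1/\ell_1)$, so it remains to consider $1\le|u|\le1/\ell_1$. Choose $j$ with $1/\ell_{j+1}\le|u|\le1/\ell_j$ and write $\ell_j|u|=e^{-v}$, where $0\le\alpha v\le\lambda_j$. The terms with index above $j$ add up to $\alpha\log(1/\ell_{j+1})$. The $j$-th term is
\[ \lambda_je^{-2v}\le(\lambda_j-\alpha v)+\alpha ve^{-2v}\le\alpha\log(\ell_{j+1}|u|)+\alpha . \]
The other terms add up to at most $\sum_{i<j}\lambda_i(\ell_i/\ell_j)^2\le\alpha\sum_{i<j}(\ell_{i+1}/\ell_j)^2\le2\alpha$. This proves \eqref{EqDecay}, and with it Assumption \ref{Ass}(b) for both hypotheses.

Let $Z_j$ be independent compound Poisson variables with L\'evy measures $\tau_j$, and $Z=\sum_jZ_j$. A variable $\tilde Z$ with law $\mu$ arises by moving each jump by at most $w$. The number of jumps is Poisson with mean $\Lambda$, so
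\begin{equation}\label{EqCouple}
\Pr(|\tilde Z-Z|>h/4)\le h^2 .
\end{equation}
The variable $Z_j/a_j$ takes values in $\mathbb N_0$ and has mean $O(j^6)$. By Markov's inequality it has an atom of mass at least $cj^{-6}$. Let $\pi_j$ be the mass of the largest atom of $Z_{>j}=\sum_{i>j}Z_i$, with $\pi_{j_*}=1$. Then $\pi_j\ge\pi_0\ge c^j(j!)^{-6}\pi_j$, which implies
\begin{equation}\label{EqAtoms}
\pi_j\lesssim2^{\kappa j^2}\pi_0\quad(0\le j\le j_*),\qquad\pi_0=h^{o(1)}.
\end{equation}

\subsubsection{The jumps of medium size}

Fix an integer $q\ge2/\zeta$. Let $M=\lceil\pi_0h^{-\kappa}\rceil$, and let $\delta$ be the largest multiple of $a_{j_*}$ not exceeding $1/(4qM)$. Since $a_{j_*}\le h^{1-\theta}=o(1/M)$, we have $\delta\asymp1/M\gtrsim h^\kappa$. By \eqref{EqExp} and \eqref{EqAtoms},
\begin{equation}\label{EqTail}
\Pr(Z\ge\delta)\lesssim h^{1-2\theta-\kappa}=o(\pi_0).
\end{equation}
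In particular the largest atom of $Z$ lies at a point $z_0\in[0,1/4]$.

Let $U$ be uniform on $\{0,\delta,\dots,(M-1)\delta\}$. The sum of $q$ independent copies of $U$ has an atom of mass at least $1/(qM)$ at a point $z_1\in[0,1/4]$. Put $x_0=(1-z_0-z_1)/q$ and let $\sigma$ be the law of $x_0+U+hW$, with $W$ uniform on $[-1,1]$. All these variables are taken independent. Then $\sigma$ is carried by $(0,\zeta)$. The $q$-fold convolution of the law of $W$ has a density bounded below on $[-3/4,3/4]$. So by \eqref{EqCouple} the density $D$ of $\mu*\sigma^{*q}$ satisfies
\begin{equation}\label{EqD1}
D\gtrsim\frac{\pi_0}{Mh}\gtrsim h^{\kappa-1}\quad\text{on }[1-h/2,1+h/2].
\end{equation}

Next we show that $\mu*\sigma$ is $\kappa$-Frostman with constant $O(1)$. Let $Q(r)$ be the supremum of $\Pr(Z+U\in I)$ over intervals of length $r$. By \eqref{EqTail} and \eqref{EqAtoms}, every atom of $Z_{>j}+U$ has mass at most
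\[ \frac{\pi_j+\Pr(Z\ge\delta)}M\lesssim\frac{2^{\kappa j^2}\pi_0}M\le a_j^\kappa . \]
For $j<j_*$ this variable lives on the lattice $a_{j+1}\mathbb Z$. Thus $Q(r)\lesssim a_j^\kappa\le r^\kappa$ for $a_j\le r<a_{j+1}$. For $a_{j_*}\le r\le4$ the variable $U$ alone gives $Q(r)\le(1+r/\delta)/M\lesssim a_{j_*}^\kappa+r\lesssim r^\kappa$. By \eqref{EqCouple}, an interval of length $r\in[h,1]$ has $\mu*\sigma$-mass at most $Q(4r)+h^2\lesssim r^\kappa$. Shorter intervals are covered because $\mu*\sigma$ has a density bounded by $(Q(3h)+h^2)/(2h)\lesssim h^{\kappa-1}$.

Now Assumption \ref{Ass}(c) follows from \eqref{EqSize}, on treating the three parts of $k$ separately. The measure $(x\sigma)*P_i$ is dominated by a mixture of translates of $\mu*\sigma$. The function $x(e^{-x}+b)$ is bounded on $(0,\infty)$. By \eqref{EqExp} the measure $x\tau$ has mass at most $h^{1-2\theta}$ and density $O(h^{1-2\theta}/w)$. It therefore gives an interval of length $r$ the mass $O(h^{1-2\theta}(r/w)^\kappa)=O(r^\kappa)$, by the choice of $\theta$.

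Moreover, $\sigma(I)\lesssim\min(1,|I|/h)/M+|I|$ and $1/M=h^{\kappa-o(1)}$. So $x\nu$ is $d$-Frostman with constant $O(1)$, for each fixed $d<\kappa$. Both hypotheses are compound Poisson processes with a L\'evy density, and Assumption \ref{Ass}(a) follows from \eqref{EqExp}.

\subsubsection{The perturbation}

The finite signed measure $\mu^{-1}=e^\Lambda\sum_{i\ge0}(-\tau)^{*i}/i!$ is the convolution inverse of $\mu$. Define
\[ b=c_0h^{s+\alpha}\,\mu^{-1}*\beta_h . \]
Then $\int b=0$, and $b$ vanishes to the left of $1-h/2$. Since $\tau$ lives on $(h,\infty)$, only the term $i=0$ contributes to $b$ on $(-\infty,1]$. By \eqref{EqMass},
\[ \int_1^\infty b=-\int_{-\infty}^1b=c_0e^\Lambda h^{s+\alpha}\asymp c_0h^s=c_0r_n . \]
By \eqref{EqExp} and \eqref{EqDecay},
\[ |\F[e^x\mu^{-1}](u)|=\exp\int(1-e^x\cos ux)\,\tau(dx)\lesssim h^{-\alpha}. \]
Fourier inversion, applied to $e^xb=c_0h^{s+\alpha}(e^x\mu^{-1})*(e^x\beta_h)$, now gives
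\[ |b^{(i)}(x)|\lesssim c_0h^{s-1-i}e^{-x},\qquad0\le i\le\lceil s\rceil . \]
As $s\ge1$, we have $|b|\le e^{-x}$ for small $c_0$. By interpolation the tail function of $b$ is bounded in $C^s([\zeta,\infty))$. So both hypotheses belong to $\mathcal L(\alpha,\kappa,s)$ for large $R$. Finally $\mu*b=c_0h^{s+\alpha}\beta_h$, and Lemma \ref{LemChi} and \eqref{EqD1} yield
\[ \chi^2(P_1,P_0)\lesssim c_0^2\,h^{2s+2\alpha}\,h^{-1}\,h^{1-\kappa}=c_0^2/n . \]
This proves Theorem \ref{ThmRate}(b) for $\kappa<1$.

\subsection{The cases $\kappa=1$ and $\kappa=2\alpha$}\label{SecGamma}

Let $\tau(dx)=\alpha x^{-1}e^{-x}\,dx$ on $(0,\infty)$, so that $\mu$ has density $f_\alpha$. If $\kappa=1$, take $\sigma=0$.

If $\kappa=2\alpha<1$, then $\zeta>1/2$ by the hypothesis of Theorem \ref{ThmCrit}. Let $\sigma$ be the symmetric Cantor measure with two pieces of ratio $2^{-1/\alpha}$, centred at $1/2$ and scaled to lie in $(0,\zeta)$. It satisfies $\sigma([x-r,x+r])\asymp r^\alpha$ for $r\le1$ and $x$ in its support.

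In both cases Assumption \ref{Ass} holds for the two hypotheses, by the examples in Section \ref{SecDisc}. Let $D=f_\alpha*(\varrho+\varrho*\varrho)$. We claim that
\begin{equation}\label{EqD2}
D(1+y)\gtrsim|y|^{\kappa-1}e^{-y},\qquad y\ge-1/2,\ y\ne0 .
\end{equation}
The exponential part of $\varrho$ gives $D\ge f_{\alpha+1}$. This settles the claim for $\kappa=1$, and in general for $y$ bounded away from zero. In the Cantor case, $\sigma*\sigma$ is symmetric about $1$, and the symmetry of $\sigma$ gives
\[ (\sigma*\sigma)([1-r,1+r])=\int\sigma([x-r,x+r])\,\sigma(dx)\asymp r^\alpha . \]
So for a large constant $A$ and $|y|\le1/A$, the interval $[1-A|y|,1-2|y|]$ has $\sigma*\sigma$-mass $\gtrsim|y|^\alpha$. For $z$ in this interval, $f_\alpha(1+y-z)\gtrsim|y|^{\alpha-1}$. This proves \eqref{EqD2}.

For $h\le1/2$ the function $(f_\alpha*\beta_h)(1+y)$ vanishes when $y<-h/2$, and otherwise
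\[ |(f_\alpha*\beta_h)(1+y)|\lesssim h^{\alpha-1}(1+|y|/h)^{-3}e^{-y/2}. \]
For $y\le h$ this follows from $\|\beta_h\|_{L^\infty}\lesssim1/h$. For $y>h$ use Taylor's formula, the vanishing moments of $\beta$ and $|f_\alpha^{(p)}(y)|\lesssim y^{\alpha-1-p}e^{-y/2}(1+y)^{-1}$. Together with \eqref{EqD2} we obtain, for $h'\le h\le1/2$,
\begin{equation}\label{EqCross}
\int\frac{|f_\alpha*\beta_h|\,|f_\alpha*\beta_{h'}|}D\,dx\lesssim(hh')^{\alpha-1}\int\frac{|y|^{1-\kappa}}{(1+|y|/h')^3}\,dy\lesssim(hh')^{\alpha-1}(h')^{2-\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmRate}(b) for $\kappa=1$]
Take $h=n^{-1/(2s+2\alpha-1)}$ and $b=c_0h^s\beta_h$. For small $c_0$ we have $|b|\le e^{-x}$, and the tail function of $b$ is bounded in $C^s$. Further, $\int_1^\infty b=c_0r_n$. Lemma \ref{LemChi} and \eqref{EqCross} give $\chi^2(P_1,P_0)\lesssim c_0^2h^{2s+2\alpha-1}=c_0^2/n$.
\end{proof}

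\begin{proof}[Proof of Theorem \ref{ThmCrit}]
Here $\kappa=2\alpha$, and $\nu_0=\tau+\varrho$ does not depend on $n$. With $j_n=\lfloor\log_2n/(4s)\rfloor$ put
\[ b_n=\frac{c_0}{\sqrt{nj_n}}\sum_{j=1}^{j_n}\beta_{2^{-j}} . \]
This function is supported in $[3/4,5/4]$. Its supremum and the $C^s$-norm of its tail function are $O(n^{-1/2}2^{sj_n})=O(n^{-1/4})$. Moreover,
\[ \int_1^\infty b_n=c_0\sqrt{j_n/n}\asymp c_0\sqrt{\log n/n}. \]
For $\kappa=2\alpha$ the right-hand side of \eqref{EqCross} equals $(h'/h)^{1-\alpha}$. By Lemma \ref{LemChi},
\[ \chi^2(P_1,P_0)\lesssim\frac{c_0^2}{nj_n}\sum_{i,j\le j_n}2^{-(1-\alpha)|i-j|}\lesssim\frac{c_0^2}n, \]
and the two-point argument completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Coca, A. J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170, 475--523.
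\item Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. \emph{Ann. Statist.} 39, 2477--2501.
\item Kappus, J. (2012). PhD thesis, Humboldt-Universit\"at zu Berlin.
\item Kappus, J. (2014). Adaptive nonparametric estimation for L\'evy processes observed at low frequency. \emph{Stochastic Process. Appl.} 124, 730--758.
\item Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Neumann, M. H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\item Nickl, R. and Rei\ss, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\item Nickl, R., Rei\ss, M., S\"ohl, J. and Trabs, M. (2016). High-frequency Donsker theorems for L\'evy measures. \emph{Probab. Theory Related Fields} 164, 61--108.
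\item S\"ohl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. \emph{Electron. J. Stat.} 6, 2486--2518.
\item Trabs, M. (2014). On infinitely divisible distributions with polynomially decaying characteristic functions. \emph{Statist. Probab. Lett.} 94, 56--62.
\item Trabs, M. (2015a). Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51, 1620--1650.
\item Trabs, M. (2015b). Quantile estimation for L\'evy measures. \emph{Stochastic Process. Appl.} 125, 3484--3521.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
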